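# A Sharp Forgetting Threshold for Stochastic Variance Reduced Methods with an Adaptive Stepsize

Claude

*Autonomous unpublished manuscript*

**Abstract** A stepsize built from local estimates of the Lipschitz constant can follow the local curvature only if it forgets old estimates. Liu, Han and Guo used moving averages of such estimates in variance reduced methods and left the choice of average open. We determine exactly how fast the average may forget, for a look-ahead form of the stochastic average gradient (SAG) method on a sum of $n$ convex functions. If old estimates are discounted by $1-\rho$ per iteration, the method can be made safe if and only if $(1-\rho)^2>1-1/n$. For large $n$, the half-life must therefore exceed about $1.39$ passes over the data. Under this condition the iterates converge almost surely for every sum of differentiable convex functions on $\mathbb R^d$ that has a minimizer, with no Lipschitz assumption, function values or restarts. Otherwise there is a smooth convex problem in Hilbert space on which they tend to infinity almost surely, however strongly the stepsize is damped. The same divergence occurs for the standard line search of SAG, whose half-life is one pass.

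**Keywords** stochastic variance reduced methods · Lipschitz constant · adaptive stepsize · moving average

## 1 Introduction

Many training problems in machine learning take the form

$$\min_w F(w)=\frac1n\sum_{i=1}^n f_i(w),\qquad n\ge2,\tag{1.1}$$

with convex components $f_i$. Suppose that each $\nabla f_i$ is $L$-Lipschitz and $F$ is $\mu$-strongly convex, and put $\kappa=L/\mu$. Then SAG [2,3], SAGA [4], SVRG [5] and SARAH [6] reach accuracy $\varepsilon$ with $O((n+\kappa)\log(1/\varepsilon))$ gradients. Their stepsize depends on $L$, which may be unknown, infinite, or far larger than the curvature near the solution.

One remedy is to estimate the curvature during the run. Tan et al. [7] used Barzilai–Borwein quotients, and related rules appear in [8,9,10]. Liu, Han and Guo [1] used a moving average of secant estimates of $L$. Their theorems need an inner loop of length $m>\kappa^4$ for SVRG and $m>\kappa^3/2$ for SARAH, so that even the smallest possible estimate is harmless. The average then plays no part in the proofs, and they name its choice as an open question.

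Variance reduced methods of AdaGrad type [11,12,13] adapt to an unknown $L$ at sublinear rates, through sums that do not forget. With exact gradients, Malitsky and Mishchenko [14,15] showed that secant stepsizes converge under local smoothness when their growth is limited, and that some limit is needed. Stochastic versions of such rules are studied in [16,17]. The line search used with SAG [2,3] halves its estimate of $L$ once per pass, as a heuristic. We know of no earlier result that identifies the admissible rate of forgetting for a variance reduced method.

Let $q=1/(1-\rho)$ be the factor by which the stepsize grows in an iteration that sees no curvature, and put

$$q_n=\sqrt{n/(n-1)}.$$

The paper contributes the following.

1) For every $q<q_n$ we give a variance reduced method, using at most two component gradients per iteration, that converges almost surely without any Lipschitz assumption (Theorem 1).

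2) With a suitable rule, the method has complexity $O((n+\kappa)\log(1/\varepsilon))$, up to a logarithmic start-up term, without knowing $L$ or $\mu$ (Theorem 2). Its asymptotic rate depends only on the constants near the solution (Theorem 3).

3) For every $q\ge q_n$, including the critical value, the method can diverge almost surely, whatever its other parameters are (Theorem 4). So can SAG with its line search (Corollary 2).

Section 2 reviews the earlier rules. Section 3 presents the method and its convergence analysis, Section 4 proves divergence, and Section 5 concludes.

## 2 Background

### 2.1 Local Estimates and Their Moving Averages

Following Vrahatis et al. [18], the methods of [1] compute

$$\Lambda_k=\frac{\|\nabla F(\tilde w_k)-\nabla F(\tilde w_{k-1})\|}{\|\tilde w_k-\tilde w_{k-1}\|}$$

from consecutive snapshots. They then take $m$ inner steps of size $m^{-h}/L_k$, where $L_k$ averages recent estimates and $h\in[1/2,1)$ may vary with the iteration. Snapshots can miss the curvature met between them, and no average repairs this.

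**Example 1** Let $m\ge2$, and let the inner stepsizes be $\gamma_t/L_k$ with fixed $\gamma_0,\dots,\gamma_{m-1}\in(0,1)$ and $L_0=1$. Take all $f_i=F$ on $\mathbb R$, so that SVRG and SARAH reduce to gradient descent. Let $F'$ be continuous, equal to $w+1$ for $w\ge\gamma_0/4$, equal to $w-G$ for $w\le-\gamma_0/4$, and affine in between. For $G>0$, the function $F$ is smooth and strongly convex.

From $\bar w_0=\gamma_0/2$ we get $\bar w_1\le-\gamma_0/2$ and $\bar w_2=(1-\gamma_1)\bar w_1+\gamma_1G$. Choose $G>0$ so that $(\bar w_2+1)\prod_{t=2}^{m-1}(1-\gamma_t)=\bar w_0+1$. Then $\bar w_2\ge\dots\ge\bar w_m=\bar w_0$. A nonzero initial perturbation smaller than $\gamma_0/4$ is multiplied by $1-\gamma_t$ at step $t$. Hence every $\Lambda_k$ and every average $L_k$ equals $1$, and the snapshots converge to $\bar w_0$, where $F'>1$.

We therefore measure curvature at each iteration, on the sampled component.

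### 2.2 The SAG Method

SAG stores a gradient $\alpha_i$ of each component. With $v_k$ their mean, it sets $w_{k+1}=w_k-\eta_kv_k$, draws an index $i$ uniformly, and replaces $\alpha_i$ by $g=\nabla f_i(w_{k+1})$. The line search of [2,3] starts from $\eta=2^{1/n}\eta_k$ and halves $\eta$ until

$$f_i(w_{k+1}-\eta g)\le f_i(w_{k+1})-\tfrac\eta2\|g\|^2.\tag{2.1}$$

The result is $\eta_{k+1}$. Throughout, tables are initialized with the gradients at $w_0$.

## 3 The Adaptive Stepsize

We work in a real Hilbert space.

**Assumption 1** *Each $f_i$ is convex and differentiable, with $\nabla f_i$ uniformly continuous on bounded sets. The function $F$ has a minimizer $w_*$, with value $F_*$.*

In $\mathbb R^d$, the continuity requirement holds for every differentiable convex function.

---

**Algorithm 3.1** Look-ahead SAG with Adaptive Stepsize (LSAG-AS)

**Parameters:** $q>1$, $\omega>0$, $K>q^n$, initial point $w_0$, initial stepsize $\eta_0>0$.

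Set $\alpha_i=\nabla f_i(w_0)$ for all $i$. For $k=0,1,2,\dots$:

1. Put $v_k=\frac1n\sum_i\alpha_i$ and $w_{k+1}=w_k-\omega\eta_kv_k$.
2. Put $\hat\eta_k=q\eta_k$ and $x_k=w_{k+1}-n\hat\eta_kv_k$.
3. Draw $i=i_k$ uniformly, independently of the past. Put $y_k=\nabla f_i(x_k)-\alpha_i$.
4. If $\|y_k\|\le\omega\|v_k\|$, put $\Lambda_k=0$. Otherwise put
$$u_k=x_k-K\hat\eta_ky_k,\qquad \Lambda_k=\frac{\|\nabla f_i(x_k)-\nabla f_i(u_k)\|}{\|x_k-u_k\|}.$$
5. If $2K\hat\eta_k\Lambda_k\le1$, *accept* and set $\alpha_i=\nabla f_i(x_k)$. Otherwise *reject* and keep the table.
6. Choose $\eta_{k+1}$, as a function of the history, such that
$$\frac{\hat\eta_k}{1+2K^2\hat\eta_k\Lambda_k}\le\eta_{k+1}\le\begin{cases}\hat\eta_k&\text{after acceptance},\\ \hat\eta_k/K&\text{after rejection}.\end{cases}\tag{3.1}$$

---

We call any rule satisfying (3.1) *admissible*. With $\rho=1-1/q$, three examples are the following.

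- **(E)** The exponential moving average $L_{k+1}=(1-\rho)L_k+\rho\Lambda_k$, with $\eta_k=\rho/(2K^2L_k)$. This is the lower end of (3.1).
- **(M)** The decaying maximum $L_{k+1}=\max\{(1-\rho)L_k,\Lambda_k\}$, as in AdaMax [19], with $\eta_k=1/(2K^2L_k)$.
- **(T)** The upper end of (3.1), which uses only the outcome of the test.

**Remark 1** With a constant stepsize and no rejections, the look-ahead points would satisfy $x_{k+1}=x_k-\eta(y_k+\omega v_{k+1})$, an update of SAGA type. The analysis treats a table update as dual ascent, as in SDCA [20] and MISO [21]. The slowly moving point $w_k$ resembles the anchor of the golden ratio algorithm [22]. Counting rejections through the logarithm of the stepsize is familiar from probabilistic line search [23].

### 3.1 Convergence Analysis without a Lipschitz Constant

In the rest of Section 3, Assumption 1 holds, $1<q<q_n$, and

$$\Delta=n-(n-1)q^2\in(0,1),\qquad\omega=\Delta/12,\qquad K=64/\Delta.\tag{3.2}$$

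These values are allowed because $q^n<q_n^n\le2$. Put

$$\sigma=\omega/n,\qquad b=\sigma+\tfrac12(q-1)+\tfrac12q\sigma^2.$$

Then $\sigma\le\Delta/24$. Also $b\le1/n$, since $q-1\le(q^2-1)/2\le1/n$. We write $E_k$ for expectation given $i_0,\dots,i_{k-1}$, and $t^\pm=\max\{\pm t,0\}$.

At the start of iteration $k$, each $\alpha_i$ equals $\nabla f_i(\phi_i)$ for some earlier point $\phi_i$. Let $\ell_i$ be the tangent of $f_i$ at $\phi_i$, and define

$$A_k=nv_k,\qquad M_k(w)=\sum_i\ell_i(w)-nF_*,\qquad V_k=M_k(w_k)-\frac{\eta_k}2\|A_k\|^2,$$

$$e_k=\|w_k-w_*\|^2,\qquad P_k=\eta_k^2\|A_k\|^2,\qquad S_k=\eta_kV_k,\qquad N_k=S_k^-.$$

The affine function $M_k$ has gradient $A_k$, and $M_k(w_*)\le0$. Hence

$$M_k(w_k)\le\langle A_k,w_k-w_*\rangle.\tag{3.3}$$

Expanding $\|w_k-t\eta_kA_k-w_*\|^2$ for $t=1$ and $t=\sigma$ gives

$$2S_k\le e_k,\qquad e_{k+1}\le e_k-2\sigma S_k-\sigma(1-\sigma)P_k.\tag{3.4}$$

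So the distance to $w_*$ can grow only through $N_k$. The next lemma shows that accepted and rejected samples both remove this quantity.

**Lemma 1** *Put $D_i=f_i(x_k)-\ell_i(x_k)\ge0$ and $V_k^\circ=V_k-b\eta_k\|A_k\|^2$. Then*

$$\sum_iD_i\ge n(F(x_k)-F_*)-V_k^\circ,\tag{3.5}$$

$$V_{k+1}\ge V_k^\circ+(1-1/K)\,D_{i_k}\mathbf 1_{\{\text{acceptance}\}},\tag{3.6}$$

$$E_kN_{k+1}\le\pi q(N_k+bP_k),\qquad\text{where }\pi=1-\frac{1-1/K}{n}.\tag{3.7}$$

*Proof* Drop the index $k$ from $A,\hat\eta,x,y,u,\Lambda$, and let

$$\hat V=M_k(w_{k+1})-\tfrac12\hat\eta\|A\|^2=V_k^\circ+\tfrac12\sigma^2\hat\eta\|A\|^2.$$

Since $x=w_{k+1}-\hat\eta A$, we have $M_k(x)=\hat V-\frac12\hat\eta\|A\|^2\le V_k^\circ$. This gives (3.5), because $\sum_iD_i=n(F(x)-F_*)-M_k(x)$.

After a rejection the table is unchanged and $\eta_{k+1}\le\hat\eta$, so $V_{k+1}\ge\hat V\ge V^\circ_k$. After acceptance of $i$ we have $M_{k+1}(w)=M_k(w)+D_i+\langle y,w-x\rangle$. Therefore

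$$V_{k+1}\ge M_k(w_{k+1})+D_i+\hat\eta\langle y,A\rangle-\tfrac12\hat\eta\|A+y\|^2=\hat V+D_i-\tfrac12\hat\eta\|y\|^2.$$

If $\|y\|\le\sigma\|A\|$, this proves (3.6). Otherwise $u$ was computed. The inequalities $f_i(x)\ge f_i(u)+\langle\nabla f_i(u),x-u\rangle$ and $f_i(u)\ge\ell_i(u)$ give

$$D_i\ge\langle\nabla f_i(u)-\alpha_i,x-u\rangle\ge K\hat\eta\|y\|^2(1-K\hat\eta\Lambda)\ge\tfrac12K\hat\eta\|y\|^2,$$

and (3.6) follows again.

For (3.7), put $N^\circ=\hat\eta(V_k^\circ)^-\le q(N_k+bP_k)$. By (3.6), $N_{k+1}\le N^\circ$ for every draw. If some index would be rejected, drawing it gives $N_{k+1}\le N^\circ/K$, so $E_kN_{k+1}\le\pi N^\circ$.

If every index would be accepted, drawing $i$ gives

$$N^\circ-N_{k+1}\ge\min\{N^\circ,(1-1/K)\hat\eta D_i\}.$$

By (3.5), $\hat\eta\sum_iD_i\ge N^\circ$. These minima therefore sum to at least $(1-1/K)N^\circ$, and again $E_kN_{k+1}\le\pi N^\circ$. ∎

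**Lemma 2** *There is $a\in[\Delta/6,1/3]$, depending only on $n$ and $q$, such that $\Phi_k=e_k+aN_k$ satisfies*

$$E_k\Phi_{k+1}\le\Phi_k-\sigma\Big(2S_k^++\frac\Delta2N_k+\frac\Delta5P_k\Big).\tag{3.8}$$

*Moreover $\Phi_0\le R^2:=\|w_0-w_*\|^2+n^2\eta_0^2\|\nabla F(w_0)\|^2$.*

*Proof* The condition $q<q_n$ enters through

$$1-\pi q^2=\frac{\Delta-q^2/K}{n}\ge\frac{3\Delta}{4n}.$$

Thus $\zeta=1-\pi q$ lies in $[3\Delta/(4n),1/n]$, and

$$2\pi qb=\zeta-(1-\pi q^2)+\pi q(2\sigma+q\sigma^2)\le\zeta-\frac{3\Delta}{4n}+3\sigma\le\zeta\Big(1-\frac\Delta2\Big).$$

Take $a=2\sigma(1+\Delta/4)/\zeta$, which lies in the stated interval. Add $a$ times (3.7) to the second inequality in (3.4). In the resulting bound on $E_k\Phi_{k+1}-\Phi_k$, the coefficient of $S_k^+$ is $-2\sigma$, and that of $N_k$ is $2\sigma-a\zeta=-\sigma\Delta/2$. The coefficient of $P_k$ is

$$a\pi qb-\sigma(1-\sigma)\le\sigma\big[(1+\Delta/4)(1-\Delta/2)-1+\sigma\big]\le-\sigma\Delta/5.$$

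Finally, $M_0(w_0)\ge0$ gives $N_0\le P_0/2$. ∎

**Theorem 1** *Let $1<q<q_n$ and use (3.2). For every admissible rule and every $w_0,\eta_0$,*

$$\Pr\Big(\sup_k\|w_k-w_*\|\ge t\Big)\le R^2/t^2\qquad(t>0),\tag{3.9}$$

*and $\liminf_kF(w_k)=F_*$ almost surely. In $\mathbb R^d$, the sequence $w_k$ converges almost surely to a minimizer.*

*Proof* By Lemma 2, $\Phi_k$ is a nonnegative supermartingale, and its maximal inequality gives (3.9). Almost surely $\Phi_k$ converges and $\sum_k(S_k^++N_k+P_k)<\infty$.

Call iteration $k$ a *hit* if $i_k$ is the smallest index maximizing $D_i$. Its conditional probability is always $1/n$, so hits have density $1/n$ almost surely. Fix a trajectory with all these properties.

The sequence $w_k$ is bounded, and $\|x_k-w_k\|=(\sigma+q)\sqrt{P_k}\to0$. So the table points, $A_k$ and $y_k$ are bounded, and $V_k$ is bounded above by (3.3). We use the following observation.

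(∗) *Along any subsequence on which $\eta_k\to0$ and $\max\{\|y_k\|,\|v_k\|\}$ stays away from zero, $\hat\eta_k\Lambda_k\to0$.*

Indeed, whenever $\Lambda_k\ne0$, step 4 keeps $\|y_k\|$ away from zero, and $K\hat\eta_k\Lambda_k=\|\nabla f_{i_k}(x_k)-\nabla f_{i_k}(u_k)\|/\|y_k\|$. Since $\|x_k-u_k\|\to0$, uniform continuity proves (∗).

We first show that $V_k^+\to0$. By (3.6),

$$(V_{k+1}^+)^2\ge(V_k^+)^2-2b\|A_k\|^2S_k^+.$$

The last term is summable and $V_k^+$ is bounded, so $V_k^+$ converges. Suppose the limit is positive. Then $\eta_k\to0$ because $S_k^+\to0$, and $\|v_k\|$ stays away from zero by (3.3). By (∗) and (3.1), $\eta_{k+1}/\eta_k\to q>1$, which is a contradiction.

Now suppose that $\liminf F(x_k)>F_*$. By (3.5) and $V_k^+\to0$, there is $\varepsilon>0$ with $\max_iD_i\ge\varepsilon$ for all large $k$. By (3.6), an iteration lowers $V_k$ by at most $b\sqrt{P_k}\|A_k\|=o(1)$, while a late accepted hit raises it by at least $\varepsilon/2$. Since $V_k$ is bounded above, accepted hits have density zero.

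Rejected hits thus have density $1/n$, and

$$\eta_k\le\eta_0q^kK^{-k/n+o(k)}\to0.$$

At a late hit, convexity gives $\varepsilon\le D_{i_k}\le\langle y_k,x_k-\phi_{i_k}\rangle$, so $\|y_k\|$ stays away from zero. By (∗), all late hits are accepted, which is a contradiction. Hence $\liminf F(w_k)=\liminf F(x_k)=F_*$.

In $\mathbb R^d$ we finish by the usual quasi-Fejér argument [24]. Since $N_k\to0$, the distance from $w_k$ to any fixed minimizer converges almost surely. This holds simultaneously on a countable dense set of minimizers, and hence for all minimizers. Some cluster point of $w_k$ is a minimizer, so the whole sequence converges to it. ∎

### 3.2 Convergence Rates

Call iteration $k$ *clear* if every index would be accepted. This is determined before $i_k$ is drawn.

**Lemma 3** *Let $\beta=\Delta^2/120$ and $G_k=\Phi_k-\beta\underline\eta V_k$, where $\underline\eta>0$. Suppose that $\eta_k\ge\underline\eta$, and that $\eta_{k+1}\ge\underline\eta$ for every draw. Then $e_j/2\le G_j\le\min\{e_j+N_j,2\Phi_j\}$ for $j=k,k+1$, and*

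$$E_kG_{k+1}\le G_k-\frac\beta n(N_k+P_k)-\frac{\beta\underline\eta}2(F(x_k)-F_*)\mathbf 1_{\{k\text{ clear}\}}.\tag{3.10}$$

*Suppose also that $F(x_k)-F_*\ge\frac\mu2\|x_k-w_*\|^2$ with $\mu>0$. Put $\lambda=\min\{1/n,\mu\underline\eta\}$ and $\gamma=\beta\lambda/40$, and define $s$ by $K^{-s}=1-\beta\lambda n/2$. Then $0<s\le6n\gamma$, and $\Psi_k=G_k(\eta_k/\underline\eta)^s$ satisfies*

$$E_k\Psi_{k+1}\le\exp(-\gamma)\Psi_k.\tag{3.11}$$

*Proof* The bounds on $G_j$ follow from $-N_j\le\underline\eta V_j\le S_j^+\le e_j/2$ and $\beta\le a\le1/3$. By (3.5) and (3.6),

$$\underline\eta\,E_kV_{k+1}\ge\underline\eta V_k-\frac{P_k}n+\Big(\frac{\underline\eta}2(F(x_k)-F_*)-\frac{S_k^+}{2n}\Big)\mathbf 1_{\{k\text{ clear}\}}.$$

Combining this with (3.8) and $\beta/n=\sigma\Delta/10$ gives (3.10).

Let $\xi=\eta_{k+1}/\hat\eta_k\le1$. Put $z=x_k$ if the iteration is clear, and $z=w_{k+1}$ otherwise. We claim that

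$$E_k[G_{k+1}\xi^s]\le G_k-\beta\lambda\big(N_k+P_k+\tfrac14\|z-w_*\|^2\big).$$

In the clear case this follows from (3.10). Otherwise, with probability at least $1/n$ we have $\xi^s\le1-\beta\lambda n/2$. Since $G_{k+1}\ge e_{k+1}/2$ and $w_{k+1}$ does not depend on $i_k$, this lowers the expectation by at least $\beta\lambda e_{k+1}/4$. The claim follows.

In both cases $\|z-w_k\|^2\le(\sigma+q)^2P_k\le\frac52P_k$, so $G_k\le N_k+5P_k+2\|z-w_*\|^2$. Hence

$$E_k\Psi_{k+1}\le q^s(1-\beta\lambda/8)\Psi_k.$$

Finally, $s\ln K\le0.6\beta\lambda n$, $\ln K\ge6\ln2$ and $\ln q\le(\ln2)/n$. These give $s\le6n\gamma$ and $s\ln q\le\beta\lambda/10$, which proves (3.11). ∎

**Theorem 2** *Suppose that each $\nabla f_i$ is $L$-Lipschitz.*

*(a) If $F$ is strongly convex, then $E\|w_k-w_*\|^2$ and $E[F(w_k)-F_*]$ converge linearly to zero, for every $1<q<q_n$ and every admissible rule.*

*Now take $q^2=(2n-1)/(2n-2)$, so that $\Delta=1/2$, and use rule (M) or (T). There is an absolute constant $C$ such that the following hold.*

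*(b) If $F$ is $\mu$-strongly convex and $0<\varepsilon\le1$, then $E\|w_k-w_*\|^2\le\varepsilon R^2$ whenever*

$$k\ge C\big[(n+\kappa)\ln(4/\varepsilon)+n|\ln(\eta_0L)|\big].$$

*(c) Without strong convexity, let $J$ be independent and uniform on $\{0,\dots,T-1\}$. Then $F(x_J)-F_*\le\varepsilon$ with probability at least $2/3$ whenever*

$$T\ge C\big[n+n|\ln(\eta_0L)|+LR^2/\varepsilon\big].$$

*Proof* Suppose that, on every trajectory, $\eta_k\ge\underline\eta$ for $k\ge k_0$ and $\eta_{k_0}\le\bar\eta$. Lemmas 2 and 3 give $EG_{k_0}\le2R^2$. Under strong convexity they also give

$$Ee_k\le4R^2\exp\big(-\gamma[k-k_0-6n\ln(\bar\eta/\underline\eta)]\big)\qquad(k\ge k_0).\tag{3.12}$$

For any admissible rule, $1/\eta_{k+1}\le(1-\rho)/\eta_k+2K^2L$. We may therefore take $k_0=0$, $\bar\eta=\eta_0$ and $\underline\eta=\min\{\eta_0,\rho/(2K^2L)\}$. Together with $F(w_k)-F_*\le Le_k/2$, this proves (a).

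Rules (M) and (T) satisfy $\eta_{k+1}\ge\min\{q\eta_k,\underline\eta\}$ with $\underline\eta=1/(2K^2L)$. We may take

$$k_0=\big\lceil(\ln(\underline\eta/\eta_0))^+/\ln q\big\rceil,\qquad\bar\eta=\max\{\eta_0,q\underline\eta\}.$$

Here $\ln q\ge1/(4n)$ and $1/\gamma=O(n+\kappa)$, so (3.12) proves (b).

For (c), iterations $k_0,\dots,T-1$ contain at most $(T\ln q+\ln(\bar\eta/\underline\eta))/\ln K$ rejections. The expected number of these iterations that are not clear is at most $n$ times as large. Summing (3.10) and using Markov's inequality, we obtain

$$\Pr(F(x_J)-F_*>\varepsilon)\le\frac{k_0}T+\frac16+\frac{n\ln(\bar\eta/\underline\eta)}{4T}+\frac{4R^2}{\beta\underline\eta\varepsilon T}.$$

This is at most $1/3$ when $C$ is large enough. ∎

The benefit of forgetting is that curvature met far from the solution does not affect the final rate.

**Theorem 3** *In $\mathbb R^d$, use rule (T) with $\Delta=1/2$. Suppose that on some open ball $U$ centered at $w_*$, each $\nabla f_i$ is $L_*$-Lipschitz and $F(w)-F_*\ge\frac{\mu_*}2\|w-w_*\|^2$ with $\mu_*>0$. Then, for an absolute constant $c>0$ and every $w_0,\eta_0$,*

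$$\limsup_{k\to\infty}\frac1k\ln\|w_k-w_*\|^2\le-\frac c{n+L_*/\mu_*}\qquad\text{almost surely}.$$

*Proof* The minimizer is unique, so $w_k$ and $x_k$ tend to $w_*$ by Theorem 1 and its proof.

Almost surely, every index is accepted infinitely often. Otherwise rejections have lower density at least $1/n$, so $\eta_k\to0$. As $y_k$ is bounded, late points $u_k$ then lie in $U$. All late iterations are then accepted, which is a contradiction. Consequently the table points tend to $w_*$, and $y_k\to0$.

For large $k$, the inequality $\hat\eta_k\le1/(2KL_*)$ now puts $u_k$, if computed, in $U$, and so forces acceptance. Thus eventually $\eta_k\ge K\underline\eta$, where $\underline\eta=1/(2K^3L_*)$.

Let $\tau_j$ be the first $k\ge j$ with $\eta_k<K\underline\eta$ or $x_k\notin U$. Rule (T) gives $\eta_{k+1}\ge\eta_k/K$, so Lemma 3 applies for $j\le k<\tau_j$. Hence $\exp(\gamma k)\Psi_k\mathbf 1_{\{k<\tau_j\}}$, $k\ge j$, is a nonnegative supermartingale and is bounded almost surely. Almost surely some $\tau_j$ is infinite, and then $e_k\le2\Psi_k=O(\exp(-\gamma k))$. ∎

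## 4 Divergence under Faster Forgetting

Now let $q\ge q_n$. We use problems in which $f_1=f$ is convex with a $1$-Lipschitz gradient and $f_2=\dots=f_n=0$. Write $g_k$ for the table entry of $f_1$, with $g_0=\nabla f(w_0)$.

The argument applies to any method that, on these problems, has the form

$$w_{k+1}=w_k-\sigma\eta_kg_k$$

and satisfies the four properties below. The state at time $k$ is determined by $i_0,\dots,i_{k-1}$. The constants $\eta_0\ge\underline\eta>0$, $B\ge\sigma>0$ and $K>q^n$ do not depend on $f$. We put $I_k=\{w_k-t\eta_kg_k:0\le t\le B\}$.

- **(P1)** $\underline\eta\le\eta_{k+1}\le q\eta_k$.
- **(P2)** If $i_k\ne1$, then $g_{k+1}=g_k$ and $\eta_{k+1}=q\eta_k$.
- **(P3)** If $i_k=1$, then either $g_{k+1}=\nabla f(x)$ for some $x\in I_k$ (a *refresh*), or $g_{k+1}=g_k$ and $\eta_{k+1}\le q\eta_k/K$.
- **(P4)** If $\nabla f=g_k$ throughout $I_k$, then $\eta_{k+1}=q\eta_k$.

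Algorithm 3.1 has these properties for all its parameter values and every admissible rule. Take $\sigma=\omega/n$, $B=\sigma+q$ and $\underline\eta=\min\{\eta_0,\rho/(2K^2)\}$. In the situations of (P2) and (P4) we have $y_k=0$, so both ends of (3.1) equal $q\eta_k$.

We work in $\ell^2$ and denote coordinates by superscripts. Let

$$r_j=\frac1{\sqrt{j+2}\,\ln(j+2)},\qquad w_0=(r_j)_{j\ge1},$$

so that $\|w_0\|^2<2$. For constants $c_j\in(0,1]$ chosen below, define

$$f(w)=\sum_{j\ge1}\varphi_j(w^j),\qquad\varphi_j(0)=0,\qquad\varphi_j'(t)=c_j\min\{t^+,r_j/2\}.\tag{4.1}$$

This function is convex, has a $1$-Lipschitz gradient, and is minimized at $0$. The $c_j$ will decrease so quickly that the method treats the coordinates one at a time. It overshoots in each while waiting for index $1$, and these overshoots will fail to be square summable.

We always have $0\le g_k^j\le c_jr_j/2$, so $w_k^j$ is nonincreasing in $k$. Call coordinate $j$ *frozen* at time $k$ if $w_k^j\le0$ and $g_k^j=0$. A frozen coordinate stays frozen. Once $w_k^j\le0$, the next refresh freezes it.

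**Lemma 4** *The probability that coordinate $j$ is not frozen at time $t$ tends to zero as $t\to\infty$, uniformly over all choices of $c_l$, $l\ne j$.*

*Proof* By (P1) and (P3), the number of refreshes before time $t$ is at least

$$Z(t)=\#\{k<t:i_k=1\}-\frac{t\ln q+\ln(\eta_0/\underline\eta)}{\ln K}.$$

This quantity does not depend on $f$. It tends to infinity almost surely, since $K>q^n$.

Put $\theta=\min\{1/(2B),\underline\eta c_j/2\}$, and call time $k$ *exposed* if $\eta_kg_k^j\ge\theta w_k^j$. If iteration $k$ is a refresh, then $k$ or $k+1$ is exposed. Indeed, if $k$ is not exposed, then $0<w_k^j\le r_j$ and every $x\in I_k$ has $x^j\ge w_k^j/2$. Hence

$$\eta_{k+1}g_{k+1}^j\ge\underline\eta c_jw_k^j/2\ge\theta w_{k+1}^j.$$

Let $T=\lceil1/(\sigma\theta)\rceil$. If $k$ is exposed and $i_k,\dots,i_{k+T-1}$ all differ from $1$, then $w_{k+T}^j\le0$ by (P2). Such a run has conditional probability $p=(1-1/n)^T$. Selecting exposed times greedily, at least $T$ apart, gives stopping times, of which at least $Z(t)/(2T)$ lie in $[0,t]$. For every positive integer $m$, therefore,

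$$\Pr(w_{t+T}^j>0)\le\Pr(Z(t)<2mT)+(1-p)^m.$$

If $w_{t+T}^j\le0$ and $Z(t')>t+T$, a further refresh has frozen the coordinate by time $t'$. Choose $m$ large, then $t$, then $t'$. None of these bounds involves the other $c_l$. ∎

**Theorem 4** *Let $q\ge q_n$, and consider a method satisfying (P1)–(P4).*

*(a) For suitable $c_j$, its iterates on problem (4.1) satisfy $\|w_k\|\to\infty$ almost surely.*

*(b) On the truncation of this problem to $\mathbb R^d$, $\Pr(\sup_k\|w_k\|\ge t)\to1$ as $d\to\infty$, for every $t$.*

*(c) For $f(w)=w^2/2$ on $\mathbb R$ and $w_0=1$, we have $\liminf_kE[F(w_k)-F_*]>0$. If $q>q_n$, this expectation tends to infinity.*

*Proof* (a) Put $\delta=(q-1)/(2Bq)$, $t_0=0$ and $c_0=1$. Given $t_{j-1}$, choose $c_j\in(0,c_{j-1}]$ with

$$\eta_0q^{t_{j-1}+j}c_j<\delta.$$

By Lemma 4, choose $t_j\ge t_{j-1}+j$ so that coordinate $j$ is frozen at $t_j$ with probability at least $1-2^{-j}$, whatever the later choices are.

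Let $\mathcal E_j$ be the event that all coordinates $l<j$ are frozen at $t_{j-1}$ and coordinate $j$ is frozen at $t_j$. Every coordinate freezes eventually, almost surely. Together with the Borel–Cantelli lemma, this shows that almost surely $\mathcal E_j$ holds for all large $j$.

Define the stopping time

$$s_j=\min\big\{t_j,\ \inf\{k:\eta_kc_j\ge\delta\}\big\}\in[t_{j-1}+j,\ t_j].$$

Let $\tau_j$ be the number of consecutive draws different from $1$ starting at iteration $s_j$, truncated at $j$. Since $s_{j+1}>s_j+j$, the $\tau_j$ are independent, and

$$\Pr(\tau_j=m)=\frac1n\Big(1-\frac1n\Big)^m=\frac{q_n^{-2m}}n\qquad(0\le m<j).\tag{4.2}$$

On $\mathcal E_j$ we prove two statements by induction on $k<s_j$:

- every $x\in I_k$ has $x^l\ge r_l/2$ for all $l\ge j$;
- if $k\ge t_{j-1}$, then $\eta_{k+1}=q\eta_k$.

By (P1) and the statements for earlier iterations,

$$\sum_{m\le k}\eta_m\le\frac q{q-1}\big(\eta_0q^{t_{j-1}}+\eta_k\big)<\frac1{Bc_j}.$$

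Thus $x^l\ge r_l-B(c_lr_l/2)\sum_{m\le k}\eta_m\ge r_l/2$, which is the first statement. It follows that $g_k^l=g_{k+1}^l=c_lr_l/2$ for $l\ge j$. If $k\ge t_{j-1}$, the other coordinates are frozen, so $\nabla f=g_k$ on $I_k$. Then (P4) gives the second statement.

In particular $g_{s_j}^j=c_jr_j/2>0$ on $\mathcal E_j$. Coordinate $j$ is not yet frozen, so $s_j<t_j$ and $\eta_{s_j}c_j\ge\delta$. By (P2), iteration $s_j+\tau_j$ lowers this coordinate by at least $\frac12\sigma\delta r_jq^{\tau_j}$. All coordinates are monotone, so

$$\lim_{k\to\infty}\|w_k-w_0\|^2\ge\frac{\sigma^2\delta^2}4\sum_jr_j^2q^{2\tau_j}\mathbf 1_{\mathcal E_j}.\tag{4.3}$$

From (4.2), $q\ge q_n$ and $r_j^2\le1/(j+2)$ we obtain

$$E\min\{1,r_j^2q^{2\tau_j}\}\ge\frac{r_j^2}n\,\#\{0\le m<j:q_n^{2m}\le j+2\}.$$

For large $j$, the right side is at least a positive constant times $1/(j\ln j)$, so its sum diverges. By Kolmogorov's three-series theorem, $\sum_jr_j^2q^{2\tau_j}=\infty$ almost surely. Only finitely many $\mathcal E_j$ fail, and (4.3) proves (a).

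(b) Lemma 4 holds for the truncated problems with the same bounds. Hence the probability that $\mathcal E_j$ holds for all $j_0\le j\le d$ tends to $1$ as $j_0\to\infty$, uniformly in $d$. The joint law of $\tau_1,\dots,\tau_d$ is unchanged. For fixed $j_0$, the sum $\sum_{j=j_0}^dr_j^2q^{2\tau_j}$ therefore tends to infinity in probability, and (4.3) gives the claim.

(c) With probability $q_n^{-2k}$, the first $k$ draws avoid index $1$, and then $w_{k+1}\le1-\sigma\eta_0q^k$. So $Ew_{k+1}^2\ge q_n^{-2k}\big((\sigma\eta_0q^k-1)^+\big)^2$, and the claim follows from $F(w)=w^2/(2n)$. ∎

**Remark 2** Part (a) concerns the iterates rather than the function values, and uses infinitely many coordinates. Parts (b) and (c) give the finite-dimensional consequences. The dimension-free bound (3.9) and convergence in expectation on strongly convex problems both fail from $q=q_n$ onward.

Call a version of Algorithm 3.1 *safe* if, under Assumption 1 and for every $w_0,\eta_0$, almost surely its iterates are bounded and $\liminf_kF(w_k)=F_*$. Theorems 1 and 4 give the exact criterion.

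**Corollary 1** *For each of the rules (E), (M) and (T), the parameters $\omega>0$ and $K>q^n$ can be chosen to make Algorithm 3.1 safe if and only if*

$$(1-\rho)^2>1-\frac1n.$$

*Equivalently, the half-life $\ln2/\ln q$ must exceed $2\ln2/\ln\frac n{n-1}\sim(2\ln2)\,n$ iterations.*

**Corollary 2** *For every $n\ge2$, all conclusions of Theorem 4 hold for SAG with the line search of Section 2.2. This remains true if its update of $w_k$ is multiplied by any fixed $\omega>0$.*

*Proof* Here $q=2^{1/n}\ge q_n$. Take $\sigma=\omega/n$, $B=\sigma+q$ and $K=3$. Test (2.1) holds whenever $\eta\le1$, which gives (P1) with $\underline\eta=\min\{\eta_0,1/2\}$. It always holds for a zero component, which gives (P2). Every draw of index $1$ is a refresh at $w_{k+1}\in I_k$, which gives (P3).

If $\nabla f=g_k$ on $I_k$, the first trial point $w_{k+1}-q\eta_kg_k$ lies in $I_k$ and lowers $f$ by $q\eta_k\|g_k\|^2$. The test is passed, which gives (P4). ∎

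## 5 Conclusion

For the methods studied here, a moving average of local Lipschitz estimates must remember a component for longer than the method is likely to wait for it. The exact requirement is that the growth of the stepsize during this wait have a finite second moment. When it does, convexity and differentiability suffice for convergence, and the order of complexity of tuned SAGA is recovered on smooth strongly convex problems. When it does not, no constant damping makes the method safe.

The constants in (3.2) were chosen for the proofs and have not been tested numerically. The method stores a gradient table, and its rates are not accelerated. The corresponding thresholds for table-free methods such as SVRG and SARAH, and for accelerated methods, remain open.

## References

1. Liu, Y., Han, C., Guo, T.: A class of stochastic variance reduced methods with an adaptive stepsize. Preprint
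2. Le Roux, N., Schmidt, M., Bach, F.: A stochastic gradient method with an exponential convergence rate for finite training sets. In: Neural Information Processing Systems (2012)
3. Schmidt, M., Le Roux, N., Bach, F.: Minimizing finite sums with the stochastic average gradient. Mathematical Programming 162, 83–112 (2017)
4. Defazio, A., Bach, F., Lacoste-Julien, S.: SAGA: a fast incremental gradient method with support for non-strongly convex composite objectives. In: Neural Information Processing Systems (2014)
5. Johnson, R., Zhang, T.: Accelerating stochastic gradient descent using predictive variance reduction. In: Neural Information Processing Systems (2013)
6. Nguyen, L.M., Liu, J., Scheinberg, K., Takáč, M.: SARAH: a novel method for machine learning problems using stochastic recursive gradient. In: International Conference on Machine Learning (2017)
7. Tan, C., Ma, S., Dai, Y.H., Qian, Y.: Barzilai–Borwein step size for stochastic gradient descent. In: Neural Information Processing Systems (2016)
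8. Li, B., Wang, L., Giannakis, G.B.: Almost tune-free variance reduction. arXiv:1908.09345
9. Xie, B., Jin, C., Zhou, K., Cheng, J., Meng, W.: An adaptive incremental gradient method with support for non-Euclidean norms. arXiv:2205.02273
10. Shi, Z., Sadiev, A., Loizou, N., Richtárik, P., Takáč, M.: AI-SARAH: adaptive and implicit stochastic recursive gradient methods. arXiv:2102.09700
11. Dubois-Taine, B., Vaswani, S., Babanezhad, R., Schmidt, M., Lacoste-Julien, S.: SVRG meets AdaGrad: painless variance reduction. arXiv:2102.09645
12. Liu, Z., Nguyen, T.D., Ene, A., Nguyen, H.L.: Adaptive accelerated (extra-)gradient methods with variance reduction. arXiv:2201.12302
13. Batardière, B., Kwon, J.: Finite-sum optimization: adaptivity to smoothness and loopless variance reduction. arXiv:2307.12615
14. Malitsky, Y., Mishchenko, K.: Adaptive gradient descent without descent. In: International Conference on Machine Learning (2020)
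15. Malitsky, Y., Mishchenko, K.: Adaptive proximal gradient method for convex optimization. In: Neural Information Processing Systems (2024)
16. Aujol, J.-F., Bigot, J., Castera, C.: Stochastic adaptive gradient descent without descent. arXiv:2509.14969
17. Ji, Y., Lan, G.: Stochastic auto-conditioned fast gradient methods with optimal rates. arXiv:2604.06525
18. Vrahatis, M.N., Androulakis, G.S., Lambrinos, J.N., Magoulas, G.D.: A class of gradient unconstrained minimization algorithms with adaptive stepsize. Journal of Computational and Applied Mathematics 114, 367–386 (2000)
19. Kingma, D.P., Ba, J.: Adam: a method for stochastic optimization. In: International Conference on Learning Representations (2015)
20. Shalev-Shwartz, S., Zhang, T.: Stochastic dual coordinate ascent methods for regularized loss minimization. Journal of Machine Learning Research 14, 567–599 (2013)
21. Mairal, J.: Incremental majorization-minimization optimization with application to large-scale machine learning. SIAM Journal on Optimization 25, 829–855 (2015)
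22. Malitsky, Y.: Golden ratio algorithms for variational inequalities. Mathematical Programming 184, 383–410 (2020)
23. Cartis, C., Scheinberg, K.: Global convergence rate analysis of unconstrained optimization methods based on probabilistic models. Mathematical Programming 169, 337–375 (2018)
24. Combettes, P.L., Pesquet, J.-C.: Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping. SIAM Journal on Optimization 25, 1221–1248 (2015)
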